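# Variance Reduction with Smoothness Only on the Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods for constrained finite sums can work entirely at feasible points, yet their standard guarantees require the components to be convex and smooth on all of $\mathbb R^d$. We determine what this requirement is worth. With $n$ components and condition number $\mu=5n$, it allows the optimality gap of a given point to be halved with $O(n)$ gradient queries. If the components are convex and smooth only on the domain, we prove that $\Theta(n\log^* n)$ queries are necessary and sufficient, where $\log^*$ is the iterated logarithm. The cost is paid only once: a gap $\Delta$ can be reduced to $\epsilon$ with $O(n\log^*n+(n+\sqrt{n\mu})\ln\frac\Delta\epsilon)$ queries. We also give a projection-free method that improves the bounds of Hazan and Luo under the weaker assumption. The results rest on a sharp replacement for the inequality behind variance reduction.

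## 1 Introduction

This paper concerns the constrained finite-sum problem
$$\min_{w\in\Omega} f(w),\qquad f(w)=\frac1n\sum_{i=1}^n f_i(w),$$
where $\Omega$ is compact and convex and $n$ is large.

Hazan and Luo (2016) brought variance reduction to projection-free methods for this problem. Their algorithms never evaluate a gradient outside $\Omega$. Nevertheless, a footnote crediting Pokutta and Braun records that their key inequality needs the components on the whole space. The same inequality underlies the standard analysis of SVRG (Johnson and Zhang, 2013; Xiao and Zhang, 2014). The requirement is restrictive, since entropies and many log-likelihoods are smooth on a feasible region and singular beyond it.

We ask: *can the behavior of the components at points that are never queried change the number of gradients required, and by how much?*

It can, and the difference is an additive $\log^*n$ passes over the data. Here $\log^*x$ is the number of applications of $\log_2$ needed to bring $x$ to at most 1.

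| Task | Smooth on $\mathbb R^d$ (known) | **Smooth on $\Omega$ (this work)** |
|---|---|---|
| Halve the gap, $5n\le\mu=O(n)$ | $O(n)$ | $\Theta(n\log^*n)$ |
| Reduce the gap from $\Delta$ to $\epsilon$ | $O((n+\sqrt{n\mu})\ln\frac\Delta\epsilon)$ | the same, plus $O(n\log^*n)$ |

*Table 1: Number of component gradient queries.*

The lower bound holds for all randomized algorithms that query feasible points. Thus the familiar guarantee that one epoch shrinks the gap by a constant factor fails for every algorithm when smoothness is assumed only on $\Omega$. The upper bounds show that a short warm-up restores the usual rates.

Section 2 gives the setting, earlier work and the sharp inequality. Sections 3 and 4 analyze a projection-free algorithm and an accelerated one. Section 5 proves the lower bound, and Section 6 contains the deferred proofs.

## 2 Preliminary and Related Work

Let $\Omega\subset\mathbb R^d$ have diameter $D$ and nonempty interior; otherwise work in its affine hull. Throughout, each $f_i$ is convex on $\Omega$ and has an $L$-Lipschitz gradient on $\Omega$. We call this the *local* assumption. The *global* assumption asks for the same properties on $\mathbb R^d$. If $f$ is $\alpha$-strongly convex on $\Omega$, we write $\mu=L/\alpha$, with $\mu=\infty$ when $\alpha=0$.

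Fix a minimizer $w^*$, and define the gap and the Bregman divergence by
$$\delta(w)=f(w)-f(w^*),\qquad B(w,v)=f(w)-f(v)-\langle\nabla f(v),w-v\rangle .$$
Define $B_i$ likewise from $f_i$. Optimality gives $B(w,w^*)\le\delta(w)$ and $\frac\alpha2\|w-w^*\|^2\le\delta(w)$.

A *query* returns $f_i(w)$ and $\nabla f_i(w)$ for a chosen $i$ and $w\in\Omega$. An exact gradient costs $n$ queries. The algorithm receives $w_0\in\Omega$, a bound $\Delta\ge\delta(w_0)$ and a target $\epsilon\le\Delta/2$. It must output $w\in\Omega$ with $\mathbb E\delta(w)\le\epsilon$. We assume $\Delta\le LD^2$, since one full Frank-Wolfe step reaches a gap of at most $LD^2/2$.

The global assumption gives
$$\|\nabla f_i(w)-\nabla f_i(v)\|^2\le 2L\,B_i(w,v).\tag{1}$$
The local assumption gives the symmetrized form
$$\|\nabla f_i(w)-\nabla f_i(v)\|^2\le L\langle\nabla f_i(w)-\nabla f_i(v),w-v\rangle .\tag{2}$$
Pérez-Aros and Vilches (2019, Theorem 3.1) prove (2) for every convex function with $L$-Lipschitz gradient on an open convex set. It extends to the boundary of $\Omega$ by continuity.

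### 2.1 Example: Relative Entropy

For $\rho>1$ and $\tau\ge1$, consider $\varphi(s,t)=s\ln(s/t)$ on $[1,2]\times[\tau,\rho\tau]$. Its Hessian is $\frac1s(1,-\frac st)(1,-\frac st)^\top$, so it is convex and $(1+2/\tau^2)$-smooth there. At $w=(1,\tau)$ and $v=(1,\rho\tau)$,
$$\|\nabla\varphi(w)-\nabla\varphi(v)\|^2\ge\ln^2\rho,\qquad B_\varphi(w,v)=\ln\rho-1+\tfrac1\rho,\qquad B_\varphi(v,w)=\rho-1-\ln\rho .\tag{3}$$
Letting $\rho$ grow shows that (1) fails under the local assumption with any constant in place of 2.

### 2.2 Detailed Efficiency Comparisons

| Algorithm | Assumptions | Exact gradients | Stochastic gradients | Linear optimizations |
|---|---|---|---|---|
| Proximal SVRG | global, $\alpha>0$ | $\ln\frac\Delta\epsilon$ | $\mu\ln\frac\Delta\epsilon$ | uses projections |
| STORC | global, $G$-Lipschitz | $\ln\frac{LD^2}\epsilon$ | $\frac{LD^2}\epsilon+\frac{\sqrt LD^2G}{\epsilon^{1.5}}$ | $\frac{LD^2}\epsilon$ |
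| STORC | global, $\alpha>0$ | $\ln\frac{LD^2}\epsilon$ | $\mu^2\ln\frac{LD^2}\epsilon$ | $\frac{LD^2}\epsilon$ |
| **Algorithm 1** | local | $\log^*\frac{LD^2}\Delta+\ln\frac\Delta\epsilon$ | $\frac{LD^2}\epsilon$ | $\frac{LD^2}\epsilon$ |
| **Algorithm 1** | local, $\alpha>0$ | $\log^*\mu+\ln\frac\Delta\epsilon$ | $\mu\ln\frac\Delta\epsilon$ | $\frac{LD^2}\epsilon$ |

*Table 2: Upper bounds, up to constant factors.*

Under the global assumption, proximal SVRG halves the expected gap with one exact gradient and $O(\mu)$ stochastic gradients, all at feasible points (Xiao and Zhang, 2014). Acceleration reduces the total to $O(n+\sqrt{n\mu})$ (Allen-Zhu, 2017). STORC is the variance-reduced version, due to Hazan and Luo, of conditional gradient sliding (Lan and Zhou, 2016). Wei et al. (2021) reduce its gradient count at the price of more linear optimizations.

Less is known under the local assumption. Drori (2018) showed that (1) can fail on an open convex set, and Braun et al. (2022) recover it by assuming smoothness on a large neighborhood of $\Omega$. Arguments based only on (2), as in Morin and Giselsson (2019), contract a distance-based potential. Converting between that potential and the gap costs $O(\ln\mu)$ extra epochs. To our knowledge, neither the size of the failure of (1) nor an oracle separation between the two assumptions was known.

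### 2.3 Variance-Reduced Stochastic Gradients

The variance-reduced gradient at $x$ with snapshot $w$ is
$$\tilde\nabla f(x;w)=\nabla f_i(x)-\nabla f_i(w)+\nabla f(w),$$
with $i$ uniform. It is unbiased, and its variance is at most $L\,V(x,w)$, where
$$V(x,w)=\frac1{nL}\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(w)\|^2 .$$
Note that $V(x,w)\le2V(x,y)+2V(y,w)$ and $V(x,w)\le L\|x-w\|^2$. We call $V(w):=V(w,w^*)$ the *noise* of $w$.

Under (1), the noise is at most twice the gap. Locally, the following inequality takes the place of (1). Put $c_\rho=\frac{\rho\ln\rho}{\rho-1}$ and $c_1=1$, so that $1\le c_\rho\le1+\ln\rho$.

**Theorem 1.** *For all $w,v\in\Omega$ and $\rho\ge1$,*
$$V(w,v)\le c_\rho\Big(B(w,v)+\frac{B(v,w)}\rho\Big).$$
*For every $\rho>1$ the constant $c_\rho$ is optimal, even for $n=1$ and $d=2$.*

*Proof.* Let $\gamma(t)=\nabla f_i(v+t(w-v))$, a Lipschitz curve, and let $q(t)=\langle\gamma'(t),w-v\rangle$. Applying (2) to nearby points of the segment gives $\|\gamma'\|^2\le Lq$ almost everywhere. Taylor's formula gives $B_i(w,v)=\int_0^1(1-t)q$ and $B_i(v,w)=\int_0^1tq$. With $\omega(t)=1-t+t/\rho$, Cauchy-Schwarz yields
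$$\|\gamma(1)-\gamma(0)\|^2\le L\int_0^1\frac1\omega\int_0^1\omega q=Lc_\rho\big(B_i(w,v)+B_i(v,w)/\rho\big).$$
Average over $i$. In example (3) the right side of the theorem equals $\ln^2\rho$, and $L\to1$ as $\tau\to\infty$. This proves optimality. ∎

## 3 Conditional Gradient Sliding with Random Snapshots

Theorem 1 suggests how to improve a snapshot with gap $\Delta$ and noise $\ell\Delta$. A short epoch brings the reverse divergence $B(w^*,\cdot)$ down to $\mathrm{poly}(\ell)\Delta$ while hardly increasing the gap. The noise then drops to $\mathrm{polylog}(\ell)\Delta$, and repeating this gives the iterated logarithm.

Our epoch makes two changes to that of STORC. It returns a random iterate, because the reverse divergence is controlled only on average. It also imposes the second condition in (4), which stops inexact subproblem solutions from increasing the gap. Let $M=\min\{LD^2/\Delta,\,4\mu\}\ge1$.

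> **Algorithm 1**
>
> **Epoch$(w;R,N,\theta)$.** Compute $\nabla f(w)$ and set $x_0=y_0=w$. For $k=1,\dots,N$, with $\gamma_k=\frac2{k+1}$:
> 1. Set $z_k=(1-\gamma_k)y_{k-1}+\gamma_kx_{k-1}$.
> 2. Let $\tilde\nabla_k$ be the mean of $\lceil N/\theta\rceil$ independent copies of $\tilde\nabla f(z_k;w)$.
> 3. For $g_k(x)=\frac{2L}k\|x-x_{k-1}\|^2+\langle\tilde\nabla_k,x\rangle$, find $x_k\in\Omega$ with
> $$\max_{u\in\Omega}\langle\nabla g_k(x_k),x_k-u\rangle\le\frac{LR^2}{Nk},\qquad\langle\nabla g_k(x_k),x_k-w\rangle\le0.\tag{4}$$
> 4. Set $y_k=(1-\gamma_k)y_{k-1}+\gamma_kx_k$.
>
> Replace $w$ by $y_K$, where $\Pr[K=k]\propto k^2$.
>
> **Warm-up.** Set $w=w_0$ and $\ell=2(1+\ln M)$. While $\ell>10^7$, run an epoch with $R^2=M\Delta/L$, $N=\lceil\sqrt{3M/\ell^3}\rceil$ and $\theta=\ell^{-2}$, and replace $\ell$ by $(130\ln\ell)^2$.
>
> **Main phase.** Set $\Gamma=10^7\Delta$. While $\Gamma>\epsilon$, run an epoch with $R^2=\min\{D^2,2\Gamma/\alpha\}$, $N=\lceil\sqrt{6000LR^2/\Gamma}\rceil$ and $\theta=1/2000$, and halve $\Gamma$.

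**Theorem 2.** *The final point of Algorithm 1 satisfies $\mathbb E\delta(w)\le\epsilon$ and $\mathbb EV(w)\le\epsilon$. The algorithm uses*

- *at most $\log^*M+\log_2\frac\Delta\epsilon+O(1)$ exact gradients,*
- *$O\big(\min\{\frac{LD^2}\epsilon,\ \mu\ln\frac\Delta\epsilon\}\big)$ stochastic gradients, and*
- *$O(\frac{LD^2}\epsilon)$ linear optimizations.*

With $\Delta=LD^2$ there is no warm-up, and every complexity bound of Hazan and Luo is matched or improved under the local assumption. In particular $\mu^2$ becomes $\mu$, as they asked. The proof uses the following description of one epoch, proved in Section 6.

**Lemma 1.** *Let $R\le D$, $\rho\ge1$, $c=c_\rho$ and $\theta\le1/(84c^2)$. Suppose the input of an epoch satisfies $\mathbb E\delta(w)\le\delta_0$, $\mathbb EV(w)\le v_0$ and $\mathbb E\|w-w^*\|^2\le R^2$. Put $a=3LR^2/N^2$ and $U=\min\{a,\delta_0\}+a/\rho$. Then its output $w^+$ satisfies*
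$$\mathbb EV(w^+)\le264c^2(U+\theta v_0),\qquad \mathbb E\delta(w^+)\le\min\{6a,\delta_0\}+504c^2\theta U+12\theta v_0 .$$
*The epoch uses $O(N^2/\theta)$ stochastic gradients and $O(N^2D^2/R^2)$ linear optimizations.*

*Proof of Theorem 2.* **Warm-up.** We maintain $\mathbb E\delta(w)\le2\Delta$ and $\mathbb EV(w)\le\ell\Delta$. The first bound implies $\mathbb E\|w-w^*\|^2\le\min\{D^2,4\Delta/\alpha\}=R^2$. Initially $B(w^*,w_0)\le LR^2/2=M\Delta/2$, so Theorem 1 with $\rho=M$ gives the second bound.

In each epoch apply Lemma 1 with $\rho=\ell^3$ and $\delta_0=\mathbb E\delta(w)$. Then $c\le4\ln\ell$, $a\le\rho\Delta$ and $U\le3\Delta$. Since $\ell>10^7$, the condition on $\theta$ holds and
$$\mathbb EV(w^+)\le(130\ln\ell)^2\Delta,\qquad\mathbb E\delta(w^+)\le\mathbb E\delta(w)+13\Delta/\ell .$$
Each update at least halves $\ell$, so $\sum1/\ell\le2\cdot10^{-7}$ and both bounds persist.

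To count epochs, note that $h=\sqrt\ell/520$ is replaced by $\frac12\ln(520h)$, which is at most $\ln h$ when $h\ge520$. Hence there are at most $\log^*M+O(1)$ epochs. As $N^2\le6M/\ell^3+2$, they use $\sum O(M/\ell+\ell^2)=O(M)$ stochastic gradients and $O(MD^2/R^2)=O(LD^2/\Delta)$ linear optimizations.

**Main phase.** We maintain $\mathbb E\delta(w)\le\Gamma$ and $\mathbb EV(w)\le\Gamma$, which hold after the warm-up. Apply Lemma 1 with $\rho=1$. Here $a\le\Gamma/2000$ and $U\le\Gamma/1000$, so both expectations fall below $\Gamma/2$.

Since $LR^2/\Gamma\ge10^{-7}$, we have $N^2=O(LR^2/\Gamma)$. An epoch therefore uses $O(\min\{LD^2/\Gamma,\mu\})$ stochastic gradients and $O(LD^2/\Gamma)$ linear optimizations. Summing over $\Gamma$ completes the proof. ∎

## 4 Acceleration with a Single Warm-Up

When $\mu>n$, acceleration reduces the problem to a sequence of proximal subproblems with condition number about $n$ (Lin et al., 2015). Running a warm-up for each would multiply the complexity by $\log^*n$. We show that one warm-up suffices, because the symmetrized divergences between consecutive proximal points telescope. This section allows projections.

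Let $\lambda=L/n$. For $z\in\mathbb R^d$ define
$$p(z)=\arg\min_{x\in\Omega}\Big\{f(x)+\frac\lambda2\|x-z\|^2\Big\},\qquad g(z)=\lambda(z-p(z)),\qquad F(z)=\delta(p(z))+\frac{\|g(z)\|^2}{2\lambda}.$$

The subroutine Solve, given in Lemma 2, returns an unbiased estimate of $p(z)$ and a new snapshot. Unbiased proximal estimates come from Asi et al. (2021) and Carmon et al. (2022), who build on Blanchet and Glynn (2015). The outer loop borrows restarted, averaged frictionless dynamics from the literature on Hamiltonian descent (see, e.g., Fu and Wibisono, 2025).

> **Algorithm 2** (for $\mu>n$)
>
> Set $z=w_0$ and $\Gamma=\Delta$. Obtain $w$ by running Algorithm 1 from $w_0$, to accuracy $\Delta/8$, on the components $f_i+\frac\lambda2\|\cdot-z\|^2$.
>
> While $\Gamma>\epsilon/49$:
> 1. Set $q_{-1}=q_0=z$, $\hat w_0=w$ and $T=\lceil200\sqrt{\mu/n}\rceil$.
> 2. For $s=1,\dots,T$, set $z_s=2q_{s-1}-q_{s-2}$ and $(q_s,\hat w_s)=\mathrm{Solve}(z_s,\hat w_{s-1})$.
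> 3. Draw $S$ with $\Pr[S=s]\propto T-s$. Set $(z,w)=(z_S,\hat w_S)$ and multiply $\Gamma$ by $3/4$.
>
> Output the point $\bar x$ that Lemma 2 provides for $(z,w)$.

**Theorem 3.** *For strongly convex $f$, expected gap $\epsilon$ is attained with $O\big(n\log^*n+(n+\sqrt{n\mu})\ln\frac\Delta\epsilon\big)$ expected queries. Algorithm 1 achieves this if $\mu\le n$, and Algorithm 2 if $\mu>n$.*

**Lemma 2.** *Given $z\in\mathbb R^d$ and $w\in\Omega$, let $p=p(z)$ and $P=V(w,p)+\|g(z)\|^2/\lambda$. With $O(n)$ expected queries one can compute $(q,w^+)=\mathrm{Solve}(z,w)\in\mathbb R^d\times\Omega$ and $\bar x\in\Omega$ such that*
$$\mathbb Eq=p,\qquad\mathbb E\big[\lambda\|q-p\|^2+V(w^+,p)\big]\le10^{-4}P,\qquad\mathbb E\delta(\bar x)\le F(z)+16P .$$

*Proof of Theorem 3.* The case $\mu\le n$ follows from Theorem 2. For $\mu>n$ we maintain
$$\mathbb EF(z)\le\Gamma,\qquad\mathbb EV(w,p(z))\le\Gamma.\tag{5}$$
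This suffices. Each pass through the loop costs $O(\sqrt{n\mu})$ expected queries, and Lemma 2 gives $\mathbb E\delta(\bar x)\le49\Gamma$ at the end.

Initially $F(w_0)\le\Delta$. The regularized problem has condition number at most $n+1$ and initial gap at most $\Delta$, so Algorithm 1 costs $O(n\log^*n)$ queries. If $V'$ and $\delta'$ denote noise and gap in that problem, then
$$V(w,p(z))\le4V'(w)+2\lambda^2\|w-p(z)\|^2/L\le4V'(w)+4\delta'(w).$$
Thus (5) holds at the start.

Now fix one pass. Write $p_s=p(z_s)$, $g_s=g(z_s)$ and $e_s=q_s-p_s$. Given the past, $e_s$ has mean zero. Optimality of $p_s$ means $\langle\nabla f(p_s)-g_s,x-p_s\rangle\ge0$ for $x\in\Omega$. With convexity and (2), this gives
$$f(x)\ge f(p_s)+\langle g_s,x-p_s\rangle,\qquad V(p_s,p_{s-1})\le\langle g_s-g_{s-1},p_s-p_{s-1}\rangle.\tag{6}$$
Define
$$\delta_s=\mathbb E\delta(p_s),\qquad G_s=\tfrac1\lambda\mathbb E\|g_s\|^2,\qquad F_s=\delta_s+\tfrac12G_s,\qquad\sigma_s=\lambda\mathbb E\|e_s\|^2,$$
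$$K_s=\tfrac\lambda2\mathbb E\|q_s-q_{s-1}\|^2,\qquad Q_s=\mathbb E\langle g_s,p_s-q_{s-1}\rangle,\qquad W=\sum_{s=1}^T\big(\sigma_s+\mathbb EV(\hat w_s,p_s)\big).$$
These are finite by Lemma 2 and induction. Put $\Gamma'=\Gamma+2W$.

**Energy.** We have $q_s-q_{s-1}=(p_s-q_{s-1})+e_s$ and $q_{s-1}-q_{s-2}=(p_s-q_{s-1})+g_s/\lambda$. Squaring both gives
$$K_s-K_{s-1}=-Q_s-G_s/2+\sigma_s/2.\tag{7}$$
As $K_0=0$ and $Q_1=-G_1$, we get $\delta_1+K_1\le\Gamma+\sigma_1/2$. For $s\ge2$, (6) gives
$$\delta_s-\delta_{s-1}\le Q_s+\mathbb E\langle g_s,e_{s-1}\rangle\le Q_s+G_s/4+\sigma_{s-1}.$$
Adding (7) and summing shows that $\delta_t+K_t+\frac14\sum_{s=2}^tG_s\le\Gamma'$ for $1\le t\le T$. Since $G_1\le2\Gamma$,
$$\delta_t+K_t\le\Gamma',\qquad\sum_{s=1}^TG_s\le6\Gamma'.\tag{8}$$

**Noise.** For $s\ge2$,
$$p_s-p_{s-1}=(p_s-q_{s-1})+e_{s-1}=(p_{s-1}-q_{s-2})+2e_{s-1}-g_s/\lambda.$$
In (6), pair the first expression with $g_s$ and the second with $g_{s-1}$:
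$$\mathbb EV(p_s,p_{s-1})\le Q_s-Q_{s-1}+\mathbb E\langle g_s,e_{s-1}+g_{s-1}/\lambda\rangle\le Q_s-Q_{s-1}+G_s+\tfrac12(\sigma_{s-1}+G_{s-1}).$$
The $Q$ terms telescope, and $Q_T\le K_{T-1}+\sigma_T/2$ by (7). Hence (8) gives $\sum_{s\ge2}\mathbb EV(p_s,p_{s-1})\le13\Gamma'$.

Apply Lemma 2 at each step. Use (5) for $s=1$, and $V(\hat w_{s-1},p_s)\le2V(\hat w_{s-1},p_{s-1})+2V(p_{s-1},p_s)$ for $s\ge2$. This yields
$$W\le10^{-4}(\Gamma+2W+26\Gamma'+6\Gamma').$$
Therefore $W\le\Gamma/200$ and $\Gamma'\le1.01\Gamma$. In particular, the second half of (5) is preserved.

**Progress.** Let $r_s=\frac\lambda2\mathbb E\|q_s-w^*\|^2$. Expanding squares and using (6) and (7),
$$r_s-2r_{s-1}+r_{s-2}=-\mathbb E\langle g_s,q_{s-1}-w^*\rangle+K_s+K_{s-1}\le-F_s+2K_{s-1}+\sigma_s/2.$$
For $s\ge2$, (8) gives $2K_{s-1}\le2\Gamma'-2F_{s-1}+G_{s-1}$. Sum with weights $T-s+1$. The left side becomes $r_T-r_0\ge-r_0$, so
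$$3\sum_{s=1}^T(T-s)F_s\le r_0+\Gamma'T(T+8).$$
Strong convexity gives $r_0\le G_1+2(\mu/n)\delta_1\le2(\mu/n)\Gamma$. Dividing by $3T(T-1)/2$ and using the choice of $T$ gives $\mathbb EF(z_S)\le\frac34\Gamma$. ∎

## 5 The Warm-Up Is Necessary

**Theorem 4.** *There is an absolute constant $C$ with the following property. For all sufficiently large $n$ and all $\mu\in[5n,\infty]$, there is a distribution over local instances with condition number $\mu$, sharing one box $\Omega$ and the same $L$, $w_0$ and $\Delta$, on which every randomized algorithm making at most $\frac n8(\log^*n-C)$ queries outputs a point with gap at least $0.97\Delta$ with probability at least $0.9$.*

We first record what this says about our upper bounds.

**Corollary 1.** *For $5n\le\mu=O(n)$, reaching expected gap $\Delta/2$ has expected query complexity $\Theta(n\log^*n)$. A method that reaches it for every $n$ using $O(\mu)$ stochastic gradients needs $\Omega(\log^*\mu)$ exact gradients.*

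*Proof.* Theorem 2 gives the upper bound. Suppose an algorithm's expected cost is at most a quarter of the budget in Theorem 4. It then stays within that budget with probability at least $3/4$, so its expected gap is at least $0.65\cdot0.97\Delta>\Delta/2$. For the last claim, take $n=\lfloor\mu/5\rfloor$. ∎

The hard instance is a chain of blocks. Each block hides a sign vector, and the next block stays invisible until a query correlates with that vector. Flat regions of this kind appear in Woodworth and Srebro (2016), and Peng et al. (2026) use weak hiding across components for nonconvex sums. The new ingredient is a link built from the example of Section 2.1, which creates large noise while adding little to the gap.

**Construction.** Assume first that $n$ is a power of two. Set
$$k_1=2^{10},\qquad m_j=k_j^8,\qquad k_{j+1}=2^{m_j+4},$$
and let $J$ be the largest index with $m_J\le\sqrt n$. Since $16m_{j+1}\le2^{16m_j}$, we have $J\ge\log^*n-O(1)$.

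Block $j\le J$ has coordinates $(c,\sigma)\in[d_j]\times\{\pm1\}$, where $d_j=n/(2m_j)$. Each coordinate ranges over $[0,b_j]$, with $b_j^2=2^{-j}m_j/n$. The resulting box $\Omega$ has $D^2=\sum_j2^{-j}\le1$. For $x\in\Omega$, let $y^j$ be its $j$-th block divided by $b_j$, and let $\bar y^j$ be the mean of the entries of $y^j$.

Independently for each block, draw $u^j\in\{\pm1\}^{d_j}$ uniformly. Then draw $\pi_j$ uniformly among the maps from $[n]$ to the block's coordinates that take each value $(c,\sigma)$ exactly $m_j+k_j\sigma u^j_c$ times. Define the correlation
$$t_j(x)=\frac1{d_j}\sum_cu^j_c\,(y^j_{c,+}-y^j_{c,-})\in[-1,1].$$
By construction,
$$\frac1n\sum_iy^j_{\pi_j(i)}=\bar y^j+\frac{k_j}{2m_j}t_j(x).\tag{9}$$
For $j<J$ define the link
$$H_j(t,y)=\max_{0\le p\le m_j}\Big\{4(2^{m_j}-2^{m_j-p})\,t-p\Big(y+\frac1{m_j}\Big)\Big\},$$
and let $H_J(\cdot,y)=-m_Jy$. With $\alpha=5n/\mu\le1$ and $w_0=0$, set
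$$f_i(x)=\sum_{j=1}^J2^{-j}\Big[H_j\big(t_{j+1}(x),y^j_{\pi_j(i)}\big)+m_j\bar y^j\Big]+\frac\alpha2\|x\|^2 .$$

**Lemma 3.** *Every realization has the following properties.*

*(a) Each $f_i$ is $\alpha$-strongly convex and $5n$-smooth on $\Omega$.*

*(b) If $j<J$ and $t_{j+1}(x)\le k_{j+1}^{-2}$, the term $H_j$ and its gradient vanish at $x$.*

*(c) We have $\delta(0)\le261$, and $\delta(x)\ge255$ whenever $t_1(x)\le k_1^{-2}$.*

*Proof of Theorem 4.* Take $L=5n$ and $\Delta=261$. Divide $Jn/4$ queries into stages of $n/4$ queries, numbered $J,J-1,\dots,1$ in order of time. Consider a modified oracle that, during stage $j$, omits the terms $H_1,\dots,H_{j-1}$.

In the run with this oracle, let $\mathcal E_j$ be the event that $t_j\le k_j^{-2}$ at every query up to the end of stage $j$. For $j=1$, require this at the output too. If all the $\mathcal E_j$ hold, Lemma 3(b) shows that the modified and true runs coincide. Lemma 3(c) then gives a gap of at least $255>0.97\Delta$.

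It remains to bound the probability that $\mathcal E_j$ fails. Fix $j$ and drop it from the notation. Condition on the algorithm's randomness and on all blocks with larger index. The answers before stage $j$ are then fixed, and an answer in stage $j$ depends on block $j$ only through the label $\pi(i)$ of the queried component.

List the indices queried in stage $j$ in order of first appearance, followed by the remaining indices in increasing order. Let $Z_1,\dots,Z_n$ be their labels. Each listed index is determined by the preceding labels. Hence, given $u$, the sequence $Z$ is a uniformly random ordering of the multiset of labels. All the points in $\mathcal E_j$ are determined by $Z_1,\dots,Z_{n/4}$.

Draw an independent $\nu\sim\mathrm{Bin}(n,\frac12)$ and reveal $Z_1,\dots,Z_\nu$. Except with probability $e^{-n/8}$ we have $\nu\ge n/4$, so those points are determined by the revealed data. Given $u$, the counts of the revealed labels are independent, with laws $\mathrm{Bin}(m+k\sigma u_c,\frac12)$. Given the counts, their order is uniform. Thus the signs $u_c$ remain independent given the revealed data.

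Let $\bar u_c$ be the conditional mean of $u_c$. Then $\mathbb E|\bar u_c|$ equals the total variation distance between the two possible laws of the pair of counts for $c$. The distance between $\mathrm{Bin}(h,\frac12)$ and $\mathrm{Bin}(h+1,\frac12)$ is half the largest atom of the former, hence at most $1/(2\sqrt h)$. Changing the two parameters one unit at a time gives
$$\mathbb E|\bar u_c|\le\frac{2k}{\sqrt{m-k}}\le\frac3{k^3}.$$

By Markov's inequality, $\frac1d\sum_c|\bar u_c|\le\frac1{2k^2}$ except with probability $6/k$. In that case Hoeffding's inequality shows that each determined point $x$ satisfies
$$\Pr\big[t(x)>k^{-2}\mid\text{revealed data}\big]\le e^{-d/(8k^4)}\le e^{-n^{1/4}/16}.$$
The total failure probability is therefore at most
$$\sum_j\frac6{k_j}+Je^{-n/8}+J^2n\,e^{-n^{1/4}/16},$$
which is below $0.1$ for large $n$.

For general $n$, carry out the construction with a power of two $n'\in(n/2,n]$, keeping $\alpha=5n/\mu$. Multiply the bracketed terms by $n/n'$, and let the other $n-n'$ components be $\frac\alpha2\|x\|^2$. The average is unchanged. By the proof of Lemma 3(a) the components are $(4n+\alpha)$-smooth, and $Jn'/4\ge Jn/8$. ∎

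These components are convex on all of $\mathbb R^d$. The separation is caused solely by their lack of smoothness outside $\Omega$.

## 6 Omitted Proofs

**Proof of Lemma 1.** To obtain (4), start from $x=x_{k-1}$ and repeat three steps:

1. Minimize $g_k$ on the segment $[x,w]$. This enforces the second condition.
2. Call the linear oracle at $\nabla g_k(x)$, and stop if the first condition holds.
3. Take a Frank-Wolfe step with exact line search.

Put $C=4LD^2/k$ and $\eta=LR^2/(Nk)\le C$. Step 1 never increases $g_k$, so the usual Frank-Wolfe recursion bounds the error after $i\ge1$ rounds by $2C/(i+1)$. Every round that does not stop lowers $g_k$ by at least $\eta^2/(2C)$. Taking $i=\lceil C/\eta\rceil$ shows that $O(C/\eta)=O(ND^2/R^2)$ rounds suffice. This proves the cost bounds.

Let $A_k=k(k+1)/2$, $\xi_k=\tilde\nabla_k-\nabla f(z_k)$ and $s_k=\|x_k-x_{k-1}\|$. Note that $\|y_k-z_k\|=\gamma_ks_k$. For $u\in\Omega$, smoothness and convexity on $\Omega$ give
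$$A_k(f(y_k)-f(u))+kB(u,z_k)\le A_{k-1}(f(y_{k-1})-f(u))+k\langle\nabla f(z_k),x_k-u\rangle+Ls_k^2.$$
This is the standard sliding estimate, except that the term $B(u,z_k)$ is kept. Moreover,
$$k\langle\tilde\nabla_k,x_k-u\rangle=k\langle\nabla g_k(x_k),x_k-u\rangle+2L\big(\|x_{k-1}-u\|^2-\|x_k-u\|^2-s_k^2\big),$$
$$-k\langle\xi_k,x_k-u\rangle\le\frac{k^2\|\xi_k\|^2}{2L}+\frac L2s_k^2-k\langle\xi_k,x_{k-1}-u\rangle.$$
The last inner product has mean zero for $u\in\{w^*,w\}$.

Put $\bar v=\mathbb EV(z_K)$ and $e=\theta(\bar v+v_0)$. We have $\mathbb E\|\xi_k\|^2\le\frac{2L\theta}N(\mathbb EV(z_k)+v_0)$ and $N^3/3\le\sum_kk^2\le N^3$. Hence $\sum_kk^2\mathbb E\|\xi_k\|^2/(2L)\le N^2e$. Summing the estimates and using (4) gives, for every $k\le N$,
$$A_k\mathbb E[f(y_k)-f(u)]+\sum_{j\le k}\mathbb E\Big[jB(u,z_j)+\frac L2s_j^2\Big]\le\begin{cases}N^2(a+e),&u=w^*,\\N^2e,&u=w.\end{cases}$$

Let $H=\min\{a,\delta_0\}+e$. The two cases with $k=N$ show that $\frac L2\sum_j\mathbb Es_j^2\le N^2H$. Averaging over $K$, with $k^2/A_k\le2$ and $k\gamma_k\le2$, we obtain
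$$\mathbb E\delta(y_K)\le\min\{6a,\delta_0\}+6e,\qquad\mathbb EB(w^*,z_K)\le3(a+e),\qquad L\,\mathbb E\|y_K-z_K\|^2\le24H.\tag{10}$$

It remains to bound $\bar v$. The function $B(\cdot,w^*)$ is convex, and its gradient at $z$ has norm at most $\sqrt{LV(z)}$. Therefore $B(z,w^*)\le\delta(y)+\sqrt{LV(z)}\,\|y-z\|$. Inserting this in Theorem 1 and applying Young's inequality gives
$$V(z)\le2c\,\delta(y)+c^2L\|y-z\|^2+2c\,B(w^*,z)/\rho.$$
With (10), this yields $\bar v\le42c^2(U+e)$. Since $42c^2\theta\le\frac12$,
$$\bar v\le84c^2(U+\theta v_0),\qquad e\le84c^2\theta U+2\theta v_0,\qquad H\le2(U+\theta v_0).$$
The gap bound now follows from (10). The noise bound follows from $\mathbb EV(y_K)\le2\bar v+48H$. ∎

**Proof of Lemma 2.** We run loopless SVRG (Kovalev et al., 2020) on $\phi=f+\frac\lambda2\|\cdot-z\|^2$. The initial snapshot is $w$, and the initial iterate is the projection $\Pi_\Omega(z)$. One step sets
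$$x^+=\Pi_\Omega\Big(\frac{8Lx-\tilde\nabla f(x;w)+\lambda z}{8L+\lambda}\Big)$$
and, with probability $1/n$, replaces $w$ by $x$. After the first exact gradient, a step costs three queries in expectation.

The point $p$ is fixed by this map when $\nabla f(p)$ replaces the estimate. Also
$$\mathbb E\|\tilde\nabla f(x;w)-\nabla f(p)\|^2\le2L(V(x,p)+V(w,p)).$$
With $\kappa=(1+\frac1{8n})^2$, nonexpansiveness of $\Pi_\Omega$ and (2) give
$$\kappa\lambda\,\mathbb E\|x^+-p\|^2\le\lambda\|x-p\|^2-\frac{V(x,p)}{4n}+\frac{V(x,p)+V(w,p)}{32n}.$$
The expected change of $V(w,p)$ in a step is $(V(x,p)-V(w,p))/n$. Hence $\Psi=\kappa\lambda\|x-p\|^2+V(w,p)/8$ contracts in expectation by the factor $1-\frac1{5n}$. Initially $\Psi_0\le2P$.

Fix a small constant $\zeta$, and group the steps into runs of length $O(n)$ that each contract $\mathbb E\Psi$ by $\zeta$. Let $(x^{(j)},w^{(j)})$ be the state after $j+1$ runs. Independently draw $I\ge1$ with $\Pr[I=j]=2^{-j}$, and return
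$$q=x^{(0)}+2^I(x^{(I)}-x^{(I-1)}),\qquad w^+=w^{(0)}.$$
The expected cost is $O(n)$, and $\mathbb Eq=\lim_j\mathbb Ex^{(j)}=p$. Furthermore $\mathbb EV(w^+,p)\le8\zeta\Psi_0$ and
$$\lambda\mathbb E\|q-p\|^2\le\Big(2\zeta+8\sum_{j\ge1}(2\zeta)^j\Big)\Psi_0.$$
A sufficiently small $\zeta$ gives the second claim.

Finally, let $\bar x$ be the mean of the first $n$ new iterates, and write $\xi=\tilde\nabla f(x;w)-\nabla f(x)$. Smoothness, the three-point inequality for the proximal step, and Young's inequality give
$$\mathbb E[\phi(x^+)-\phi(p)]\le4L\,\mathbb E\big[\|x-p\|^2-\|x^+-p\|^2\big]+\frac{\mathbb E\|\xi\|^2}{14L}.$$
The last term is at most $\frac17\mathbb E[V(x,p)+V(w,p)]$. At all times $\mathbb EV(w,p)\le8\Psi_0$. Summing its expected changes shows that $\mathbb EV(x,p)$ averages at most $16\Psi_0$ over these $n$ steps. Thus $\mathbb E\phi(\bar x)-\phi(p)\le8\Psi_0\le16P$. The last claim follows because $f\le\phi$ and $\phi(p)=f(w^*)+F(z)$. ∎

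**Proof of Lemma 3.** Fix $j<J$, and write $m=m_j$ and $s=y+1/m\in[1/m,2]$. The expression maximized in $H_j$ has derivative $4(\ln2)2^{m-p}t-s$ in $p$. Its maximizer is therefore unique. It is $0$ for $t\le0$, and otherwise it is $\log_2(4(\ln2)2^mt/s)$ clipped to $[0,m]$. The maximizer is locally Lipschitz in $(t,y)$, and $\nabla H_j=(4(2^m-2^{m-p}),-p)$.

If $t\le k_{j+1}^{-2}=2^{-2m-8}$, then $p=0$. This proves (b). If $t=1$, then $p=m$.

For (a), $H_j$ is convex as a maximum of affine functions. Where $0<p<m$, it equals $s\log_2(s/t)$ plus an affine function, and $s/t\le k_{j+1}/4$. Along any line, its second derivative in a direction $(h_t,h_y)$ is therefore almost everywhere either zero or
$$\frac{(h_y-(s/t)h_t)^2}{s\ln2}\le3m\Big(h_y^2+\frac{k_{j+1}^2}{16}h_t^2\Big).$$
A direction $h$ in the original variables, with blocks $h^j$, has $h_y^2\le2^jn\|h^j\|^2/m$ and $h_t^2\le2^{j+3}\|h^{j+1}\|^2$. The second derivative of the term $2^{-j}H_j$ is thus at most
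$$3n\|h^j\|^2+\tfrac32m\,k_{j+1}^2\|h^{j+1}\|^2\le3n\|h^j\|^2+n\|h^{j+1}\|^2.$$
Summing over $j$ shows that $f_i$ is $(4n+\alpha)$-smooth on $\Omega$.

For (c), choose $p=m_j$ in every link and average using (9). Since $k_{j+1}=2^{m_j+4}$, the large coefficients of $t_{j+1}$ cancel, leaving
$$f(x)-\frac\alpha2\|x\|^2\ge-256\,t_1(x)-\sum_{j<J}2^{-j}\big(4t_{j+1}(x)+1\big).$$
Equality holds at the vertex of $\Omega$ where every $t_j$ equals 1. With $S=5\sum_{j<J}2^{-j}<5$, it follows that
$$-256-S\le f(w^*)\le-255.5-S.$$
Since $f(0)=0$, we get $\delta(0)\le261$. If $t_1(x)\le2^{-20}$, then $f(x)\ge-2^{-12}-S$, so $\delta(x)\ge255$. ∎

## 7 Conclusion and Open Problems

Smoothness outside the domain guarantees that every nearly optimal point is also a good snapshot. Without it, finding a good snapshot can take $\Theta(\log^*n)$ passes, after which the usual rates return. The separation concerns guarantees relative to the initial gap, and it is absorbed once $\ln(\Delta/\epsilon)\ge\log^*n$. Our constants are large, and we make no claim about practical performance.

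Two questions remain. Our hard instance uses a box, and we do not know whether the separation persists on a Euclidean ball. We also do not know whether, under the local assumption, the query bound of Theorem 3 can be attained with only $O(LD^2/\epsilon)$ linear optimizations in place of projections.
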